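# On the complexity of exact multi-directional search for strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many exact minimizations over linear varieties of dimension at most $p$ are needed to minimize a smooth strongly convex function of $n$ variables with condition number $\kappa$. Each minimization returns its solution, with the value and the gradient there. Put $d=n-p$ and assume that $d$ and $\kappa d/n$ exceed an absolute constant. For quadratic functions and relative accuracy $\varepsilon\le 1/4$ the answer is, up to absolute factors, $\min\{d,\sqrt{\kappa d/n}\,\log(1/\varepsilon)\}$ for randomized algorithms and $\min\{d,\sqrt{\kappa}\,\log(1/\varepsilon)\}$ for deterministic ones. Hence subproblems in half of the variables, however chosen, improve the worst case of conjugate gradients by at most a constant factor. For non-quadratic functions we determine the randomized complexity up to factors logarithmic in $n$ and $\kappa$. Their deterministic complexity is shown to be of order $d\log(1/\varepsilon)$ when $\kappa/d^3$ is large and $\varepsilon\le1/\kappa$.

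## 1 Introduction

Our subject is the unconstrained problem

$$\min\ \{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ is $(1/\kappa)$-strongly convex and has a 1-Lipschitz gradient. We write $\mathcal F$ for the class of these functions and $\mathcal Q$ for the quadratic ones among them.

Gómez and Gómez [8] proposed to treat large problems through a sequence of $p$-dimensional subproblems, and gave conditions for global convergence. The value of this proposal depends on a question that convergence theory does not answer: how many subproblems are needed, if the directions are chosen in the best possible way?

To make the question precise, we call *exact search process* the following scheme (Sp), where $0\le p<n$:

1. Set $t=1$.
2. Using the previous answers, and possibly random choices, select a linear variety $F_t=x_t+V_t$ with $\dim V_t\le p$.
3. Receive the minimizer $y_t$ of $f$ on $F_t$, together with $f(y_t)$ and $\nabla f(y_t)$.
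4. Increase $t$ by one and go to step 2.

Step 3 is the only access to $f$. A variety of dimension zero is an ordinary gradient evaluation. The scheme contains the descent processes of [8] with at most $p$ directions computed from values and gradients. It also contains block coordinate minimization and sketch-and-project methods for positive definite systems [9], with any acceleration or adaptive choice of blocks.

For $p=0$ the question is classical [15]; see [19] for recent bounds in all dimensions. For exact searches in spaces built from gradients and previous steps, worst-case results are given in [7] and [12]. Large random subspaces behave differently, because they can remove the effect of many eigenvalues at once [6].

The usual lower bound arguments do not reach this case. They keep hidden directions almost orthogonal to the queries [18], or they use the special form of matrix-vector products [3], [5]. A subspace of dimension $n/2$ has constant correlation with a typical hidden direction, and its minimizer depends on a whole block of the Hessian. We know of no published lower bound for (1) that covers randomized processes with $p$ proportional to $n$.

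We show that the complexity is governed by the two numbers

$$d=n-p,\qquad \kappa_*=\kappa\,d/n .$$

Assume that both exceed an absolute constant. For quadratics, the best randomized process behaves like conjugate gradients in dimension $d$ with condition number $\kappa_*$. The best deterministic process behaves in the same way with condition number $\kappa$ (Theorem 1). In the worst case, therefore, multi-directional search gains more than a constant factor only when the subproblems contain almost all the variables.

The main step is the randomized lower bound. We use a random quadratic whose conditional law keeps its form after a matrix-vector product, an idea taken from [3]. An exact search destroys this property, but only by multiplying the conditional density by a determinant. We prove that a number of such factors proportional to $d$ is too small to make the problem easy.

Section 2 treats quadratics. Section 3 passes to the class $\mathcal F$, where logarithmic gaps remain in part of the parameter range. Section 4 gives consequences for descent methods and linear systems.

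## 2 Basic Complexity Theory

### 2.1 Complexity theorem

**Definition 1** *A point $y$ is an $\varepsilon$-solution of (1) if $f(y)-\min f\le\varepsilon\,(f(0)-\min f)$. For a class $\mathcal C$, let $N^{\rm det}(\mathcal C)$ be the least $T\ge1$ such that some deterministic process (Sp) has an $\varepsilon$-solution among $y_1,\dots,y_T$ for every $f\in\mathcal C$. Define $N^{\rm ran}(\mathcal C)$ in the same way for randomized processes, with probability at least $2/3$ for each $f$.*

The selection rules are arbitrary measurable functions of the answers and of an independent random seed. They may depend on $n,p,\kappa,\varepsilon$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants. Our standing assumption, with $C_0$ a sufficiently large absolute constant, is

$$d\ge C_0,\qquad \kappa_*\ge C_0,\qquad 0<\varepsilon\le1/4.\tag{2}$$

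**Theorem 1** *Under (2),*

$$N^{\rm ran}(\mathcal Q)\asymp\min\Big\{d,\ \sqrt{\kappa_*}\,\log\frac1\varepsilon\Big\},\qquad N^{\rm det}(\mathcal Q)\asymp\min\Big\{d,\ \sqrt{\kappa}\,\log\frac1\varepsilon\Big\}.$$

### 2.2 Search in parallel varieties

Fix a subspace $V$ of dimension $p$ and put

$$\varphi(z)=\min_{v\in V}f(z+v),\qquad z\in V^\perp.\tag{3}$$

The convex conjugate of $\varphi$ is the restriction to $V^\perp$ of the conjugate of $f$. So $\varphi$ is again $(1/\kappa)$-strongly convex with 1-Lipschitz gradient. One search in $z+V$ returns $\varphi(z)$, $\nabla\varphi(z)$ and a point $y$ with $f(y)=\varphi(z)$. Also $\varphi(0)\le f(0)$.

We write $z^*$ for the minimizer of $\varphi$ and $\mathcal B$ for the unit ball of $V^\perp$. A random choice of $V$ improves the shape of the level sets.

**Lemma 1** *Let $f\in\mathcal F$, $\Delta>0$, and let $V$ be uniformly distributed. Put $K=\{z-z^*:\varphi(z)-\min f\le\Delta/2\}$. Then $\sqrt\Delta\,\mathcal B\subset K\subset\sqrt{\kappa\Delta}\,\mathcal B$. With probability at least $0.9$, one of the following holds:*

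*i) $K\subset C\sqrt{\kappa_*\Delta}\,\mathcal B$;*

*ii) $u\mathcal B\subset K\subset12u\mathcal B$ for some $u>0$.*

**Proof** The set $K$ is the orthogonal projection of the corresponding centred level set $K_0$ of $f$. This set lies between the balls of radii $\sqrt\Delta$ and $\rho=\sqrt{\kappa\Delta}$. The first assertion follows, and so does i) if $d>cn$.

Otherwise take $V=\ker G$, with $G$ a standard Gaussian $d\times n$ matrix. We use the Dvoretzky–Milman theorem [17, Section 11.3]: with probability $0.99$, the set $GK_0$ lies between the centred balls of radii $w\pm C\rho\sqrt d$, where $w$ is the Gaussian width of $K_0$. For small $c$, the singular values of $G$ lie in $[\sqrt n/2,2\sqrt n]$ with probability $0.99$. We obtain i) if $w\le2C\rho\sqrt d$, and ii) with $u=w/(4\sqrt n)$ otherwise. □

For quadratic $f$, Lemma 1 says that the condition number of $\varphi$ is at most $C\kappa_*$ with probability at least $0.9$. Conjugate gradients applied to $\varphi$ use one search per iteration, plus an initial and a final one. They terminate in $d$ iterations and reach accuracy $\varepsilon$ in $C\sqrt{\operatorname{cond}\varphi}\,\log(1/\varepsilon)$ iterations. A random $V$ and a fixed $V$ give the two upper bounds in Theorem 1.

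### 2.3 What a search reveals

Fix an integer $a\ge2$ and a unit vector $b\in\mathbb R^n$. Regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^{n+d+a}$. Let $L$ be a uniformly distributed $d$-dimensional subspace of the larger space, and $P$ the orthogonal projection onto $L^\perp$. Our random quadratic is

$$q(x)=\tfrac12|Px|^2-\langle b,x\rangle,\qquad x\in\mathbb R^n.\tag{4}$$

Its Hessian $A$ satisfies $0\preceq A\preceq I$. Call an orthogonal projection, of any rank, *regular* if its kernel meets $\mathbb R^n$ only at $0$. Almost surely $P$ is regular, that is, $A\succ0$. For Section 3 we need slightly more general objectives.

**Definition 2** *An admissible objective is a function $h(x)=\Phi(x,q(x))$, where $\Phi$ is a fixed convex $C^2$ function, nondecreasing in its last argument, such that $h$ is strongly convex for every regular projection.*

The basic example is $h=q$. In all cases $h(x)$ and $\nabla h(x)$ depend on $P$ only through $Px$, and

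$$\nabla^2h(x)=H+\beta A,\qquad H\succeq0,\quad\beta\ge0,\tag{5}$$

where $H$ and $\beta$ are functions of $(x,Px)$.

Run a deterministic process on $h$, and disclose $Py_s$ along with each answer. The *history* after $t<d$ steps is $(y_s,Py_s)_{s\le t}$. Put

$$Y=\operatorname{span}\{y_1,\dots,y_t\},\qquad Z=Y+PY=PY\oplus(I-P)Y.$$

Let $\Pi$ be the orthogonal projection onto $Z^\perp$, and $E=\Pi\mathbb R^n$.

The history determines $P$ on its invariant subspace $Z$. What remains unknown is the subspace $L'=L\cap Z^\perp$, whose dimension $m$ is known. Regularity gives $Z\cap\mathbb R^n=Y$ and $\dim PY=\dim Y$. Therefore

$$\dim E\ge n-t,\qquad d-t\le m\le d,\qquad\dim Z^\perp=\dim E+m+a.\tag{6}$$

Since $PZ=PY$, we also have

$$\min_{y\in Y}|P(x+y)|=|P\Pi x|,\qquad x\in\mathbb R^n.\tag{7}$$

Let $\nu_t$ be the law of $P$ obtained by keeping $P|_Z$ and taking $L'$ uniform in $Z^\perp$. By (7), such a $P$ is regular exactly when $L'\cap E=\{0\}$. By (6), this holds $\nu_t$-almost surely.

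**Lemma 2** *Given the history, the law of $P$ has a density with respect to $\nu_t$ proportional to a product of at most $t$ factors,*

$$\Psi(P)=\prod_s\det\big(H_s+M_s^{\mathrm T}PM_s\big).\tag{8}$$

*Here $H_s\succeq0$, the matrix $M_s$ has at most $p$ columns, all in $E$, and both are determined by the history. Each factor is positive when $P$ is regular.*

**Proof** The computation is of Kac–Rice type [1]. Fix the history after $t-1$ steps, with its $Y,Z,\Pi$ and $\nu=\nu_{t-1}$. Let $F$ be the next variety, let $V$ be a matrix whose columns form an orthonormal basis of its directions, and let $y(P)$ be the answer. Put

$$\Gamma(y,P)=V^{\mathrm T}\nabla h(y),\qquad J(y,P)=\det\big(V^{\mathrm T}\nabla^2h(y)V\big),$$

with $J=1$ if $F$ is a point.

If $y(P)\in Y$ for one regular $P$ compatible with the history, then the gradient there is already known. The answer is then the same for all such $P$, and the conditional law does not change. Assume from now on that this is not the case.

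Let $\nu_{y,P}$ be the uniform law on the projections $P'$ which are compatible with the history and satisfy $P'y=Py$. We claim that, if $P$ has law $\nu$, its conditional law given $y=y(P)$ and $Py$ is proportional to $J(y,\cdot)\,\nu_{y,P}$.

Let $\Omega$ be the open set of pairs $(y,P)$ with $y\in F$, $P$ regular, $P\Pi y\ne0$ and $(I-P)\Pi y\ne0$. On $\Omega$ the measure $\nu_{y,P}$ depends continuously on $(y,P)$.

We check that $(y(P),P)\in\Omega$ almost surely. Since $y(P)\notin Y$, regularity gives $P\Pi y(P)\neq0$. Let $P^\circ$ be the regular projection equal to $P$ on $Z$ and to the identity on $Z^\perp$. If $(I-P)\Pi y(P)=0$, then $Py(P)=P^\circ y(P)$. In that case $y(P)$ is the fixed point $y(P^\circ)$, and $L'$ is orthogonal to a fixed nonzero vector. This has probability zero.

For fixed $y$, rotation invariance shows that $\nu_{y,P}$ is the conditional law of $P$ given $Py$. So $\nu(dP)\,\nu_{y,P}(dP')$ is symmetric in $(P,P')$, and $\Gamma(y,P)=\Gamma(y,P')$ on its support. Take a continuous $k(y,P,P')$ with compact support in $\{(y,P),(y,P')\in\Omega\}$, and consider

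$$\frac1{\operatorname{vol}\{|\xi|\le\delta\}}\int_F\iint k(y,P,P')\,\mathbf 1\{|\Gamma(y,P)|\le\delta\}\ \nu_{y,P}(dP')\,\nu(dP)\,dy .$$

This integral is unchanged when the last two arguments of $k$ are exchanged. For regular $P$, the map $y\mapsto\Gamma(y,P)$ is a diffeomorphism of $F$ onto $\mathbb R^{\dim F}$ with Jacobian $J$. Change variables and let $\delta\to0$. By bounded convergence, the measure

$$J(y,P)^{-1}\,\nu(dP)\,\nu_{y,P}(dP'),\qquad y=y(P),$$

on triples $(y,P,P')$ is symmetric in $(P,P')$.

Multiply it by the symmetric function $J(y,P)J(y,P')/\int J(y,\cdot)\,d\nu_{y,P}$. We find that, if $P'$ is drawn from the normalized measure $J(y,\cdot)\nu_{y,P}$, then $(y,P')$ has the law of $(y,P)$. Since $P'y=Py$, the claim follows.

By Bayes' rule and induction, the density after $t$ steps is proportional to the product of the factors $J(y_s,P)$ of the informative steps. With the projection $\Pi$ of step $t$, the matrix $V_s^{\mathrm T}AV_s$ is the sum of a known positive semidefinite matrix and $(\Pi V_s)^{\mathrm T}P(\Pi V_s)$. Together with (5), this gives (8). □

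### 2.4 The progress of one search

Fix a history with $t\le d/2$ and a unit vector $r\in E$. For a subspace $W\subset E$ define

$$Q(W)=\max_{w\in W}\big(2\langle r,w\rangle-|Pw|^2\big).\tag{9}$$

We shall see that one search removes at most the fraction $Q(W)/Q(E)$ of the error, for suitable $r$ and $W$ with $\dim W\le p+1$. We bound the numerator from above and the denominator from below.

If $r\perp W$, then $Q(W)=0$. Otherwise let $r_W$ be the projection of $r$ on $W$, and put $e=r_W/|r_W|$ and $W_0=W\cap e^\perp$. If $\theta$ is the angle between $e$ and $W_0+L'$, then

$$Q(W)=|r_W|^2/\sin^2\theta.\tag{10}$$

**Lemma 3** *Under $\nu_t$ we can write $L'=R_\theta L_0$. Here $R_\theta$ is the rotation through $\theta$ in the plane of $e$ and a unit vector $\omega\perp W$, and $L_0\perp\omega$. The angle $\theta$ is independent of $(\omega,L_0)$, and its density on $(0,\pi/2)$ is proportional to*

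$$\cos^{m-1}\theta\,\sin^k\theta,\qquad k=\dim E-\dim W+a.$$

**Proof** Complements are taken in $Z^\perp$. The projection $L''$ of $L'$ on $W_0^\perp$ is a uniform $m$-dimensional subspace of a space of dimension $m+k+1$. The angle between $e$ and $L''$ is $\theta$, which gives the stated density.

Write $L''=\mathbb R(\cos\theta\,e+\sin\theta\,\omega)\oplus K$, with $K\perp e,\omega$. By invariance under the orthogonal group of $W^\perp$, the pair $(\omega,K)$ is independent of $\theta$.

The conditional law of $L'$ given $L''$ is equivariant under the orthogonal group of $W_0^\perp$. Hence, given $(\theta,\omega,K)$, the subspace $L_0=R_{-\theta}L'$ has the conditional law of $L'$ given $L''=\mathbb Re\oplus K$. This law does not involve $\theta$, and it is carried by subspaces orthogonal to $\omega$. □

In the next two lemmas, probabilities and expectations are conditional on the history. By Lemmas 2 and 3, the density of $\theta$ given $(\omega,L_0)$ is then proportional to

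$$\cos^{m-1}\theta\,\sin^k\theta\ \Psi(\theta),\tag{11}$$

where $\Psi(\theta)$ is (8) evaluated at $L'=R_\theta L_0$.

**Lemma 4** *There is an absolute constant $C_1\ge1$ such that, for $d$ sufficiently large and every fixed $W\subset E$ with $\dim W\le p+1$,*

$$\mathbb E\,(Q(W)-C_1)_+\le1/d.$$

**Proof** Let $\Lambda$ be the projection onto $L_0$ and $u=(\cos\theta-1)e+\sin\theta\,\omega$. Since $L_0\perp\omega$, the projection onto $R_\theta L_0$ is $(I+ue^{\mathrm T})\Lambda(I+eu^{\mathrm T})$. It differs from $\Lambda$ by a matrix of rank at most two, whose entries are trigonometric polynomials of degree at most two. Expanding the determinants in minors, we see that $\Psi(\theta)$ is a nonnegative trigonometric polynomial of degree at most $4t$.

The Turán–Nazarov inequality [14] bounds the maximum of a trigonometric polynomial of degree $\ell$ by $(C/|S|)^{2\ell}$ times its supremum on any measurable $S\subset[0,2\pi]$ of positive measure. Apply it to the subset of $[\pi/6,\pi/3]$ where $\Psi$ is at most twice its mean on that interval. We get

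$$\max\Psi\le C^{t+1}\int_{\pi/6}^{\pi/3}\Psi .$$

On this interval the sine and cosine are at least $1/2$. Also $k\ge d-t\ge d/2$ and $m\le d$, by (6). Therefore (11) gives

$$\Pr(\sin\theta\le\sigma)\le C^{t+1}2^{m+k}\sigma^k\le(C'\sigma)^k .$$

By (10), $\Pr(Q(W)\ge v)\le(C'^2/v)^{d/4}$ for $v\ge C'^2$. Take $C'\ge1$, put $C_1=2C'^2$, and integrate over $v\ge C_1$. □

For $W=E$ the degree bound is too weak, because $k=a$ may be much smaller than $t$. Instead we use Lemma 4 to control the logarithmic derivative of $\Psi$.

**Lemma 5** *Let $d$ be sufficiently large and $t,a\le c_1d$, with $c_1$ a small absolute constant. Then $X=1/Q(E)\in(0,1]$ satisfies*

$$\mathbb EX\le\frac{4(a+2)}d,\qquad\Pr\Big(X\ge\frac1{4C_1}\Big)\le\frac Cd .$$

**Proof** Take $W=E$. Then $e=r$, $\omega\perp E$, $k=a$ and $X=\sin^2\theta$. Let $S=S(\theta)$ be the compression of $P$ to $E$. The formula for the projection onto $R_\theta L_0$ gives

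$$I-S(\theta)=D\,(I-S(0))\,D,\qquad D=I-(1-\cos\theta)rr^{\mathrm T}.$$

Consequently

$$S'(\theta)=\tan\theta\,\big[rr^{\mathrm T}(I-S)+(I-S)rr^{\mathrm T}\big].$$

For $0<\theta<\pi/2$ the projection is regular, so we may define $K_s=M_s(H_s+M_s^{\mathrm T}SM_s)^{-1}M_s^{\mathrm T}$. Let $W_s$ be the range of $M_s$, and $Q_s=Q(W_s)$. Since $H_s\succeq0$,

$$v^{\mathrm T}K_sv\le\max_{w\in W_s}\big(2\langle v,w\rangle-\langle w,Sw\rangle\big),\qquad v\in E.$$

Thus $r^{\mathrm T}K_sr\le Q_s$ and $(Sr)^{\mathrm T}K_s(Sr)\le\langle r,Sr\rangle\le1$. By the Cauchy–Schwarz inequality,

$$\frac{\Psi'}{\Psi}=2\tan\theta\sum_sr^{\mathrm T}(I-S)K_sr\le2\tan\theta\sum_s\big(Q_s+\sqrt{Q_s}\big)\le\tan\theta\sum_s(3Q_s+1).$$

For small $c_1$ the last sum is at most $d/4+U$, where $U=3\sum_s(Q_s-C_1)_+$. Lemma 4 gives $\mathbb EU\le3t/d\le1$.

Let $g:[0,1]\to[0,1]$ be Lipschitz and nondecreasing. The function $g(X)\sin^{a+1}\theta\,\cos^m\theta\,\Psi(\theta)$ vanishes at $0$ and $\pi/2$, so its derivative has integral zero. By (11), this yields

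$$0\le\mathbb E\Big[2g'(X)X+g(X)\big(a+1-mX+(d/4+U)X\big)\Big].$$

As $m\ge d/2$, we obtain

$$\tfrac d4\,\mathbb E[g(X)X]\le2\,\mathbb E[g'(X)X]+(a+1)\,\mathbb Eg(X)+1.\tag{12}$$

The choice $g=1$ proves the first assertion.

For the second, put $x_1=1/(8C_1)$ and $g(x)=\min\{1,(x/x_1-1)_+\}$. Then $g'(x)x\le2$ and $g(x)x\ge x_1g(x)$. For small $c_1$ we have $a+1\le dx_1/8$. Hence (12) gives $\Pr(X\ge2x_1)\le\mathbb Eg(X)\le40/(x_1d)$. □

**Proposition 1** *Let $d$ and $\kappa_*$ be sufficiently large and $0<\varepsilon\le1/4$. One can choose $a$ so that the event $\mathcal G=\{A\succeq I/\kappa\}$ has probability at least $0.99$ and the following holds. Run any deterministic process on any admissible objective for*

$$T\le c\min\{d,\sqrt{\kappa_*}\log(1/\varepsilon)\}$$

*steps. Conditionally on $\mathcal G$, the probability that some answer is an $\varepsilon$-solution for $q$ is at most $0.1$.*

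**Proof** Represent $L$ as the column space of a standard Gaussian matrix with blocks $G_1$ of size $n\times d$ and $G_2$ of size $(d+a)\times d$. The Woodbury identity gives

$$A^{-1}=I+G_1(G_2^{\mathrm T}G_2)^{-1}G_1^{\mathrm T}.$$

We have $\mathbb E\|G_1\|\le2\sqrt n$. For $a,d\ge2$, the pseudoinverse satisfies $\mathbb E\|G_2^\dagger\|\le\mathrm e\sqrt{d+a}/a$ [11, Proposition 10.2]. So, for $a\le d$, we have $\|A^{-1}\|\le C_2nd/a^2$ with probability at least $0.99$, where $C_2$ is absolute. Take

$$a=\max\big\{2,\lceil\sqrt{C_2nd/\kappa}\,\rceil\big\}.$$

Then $\Pr(\mathcal G)\ge0.99$ and

$$a/d\le2/d+\sqrt{C_2/\kappa_*}\le c_1.\tag{13}$$

We first work without conditioning on $\mathcal G$. Put $\Delta_t=\min_Yq-\min q$, where $Y$ is the span of the first $t$ answers. Put $\phi_t=1-\Delta_{t+1}/\Delta_t$, with $\phi_t=0$ if $\Delta_t=0$.

The minimizer $\hat y$ of $q$ on $Y$ and the gradient there are determined by the history, and $\nabla q(\hat y)\perp Y$. Hence $-\langle\nabla q(\hat y),x\rangle=\alpha\langle r,\Pi x\rangle$ on $\mathbb R^n$, for a known $\alpha\ge0$ and a known unit vector $r\in E$. By (7),

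$$\min_{y\in Y}q(x+y)=q(\hat y)-\alpha\langle r,\Pi x\rangle+\tfrac12|P\Pi x|^2 .$$

It follows that $\Delta_t=\alpha^2Q(E)/2$ and $\Delta_t-\Delta_{t+1}\le\alpha^2Q(W)/2$, where $W=\Pi\operatorname{span}F_{t+1}$. Therefore

$$\phi_t\le Q(W)X\le C_1X+(Q(W)-C_1)_+ .$$

Lemmas 4 and 5 give $\mathbb E\phi_t\le Ca/d$ and $\Pr(\phi_t>1/2)\le C/d$.

Now use $T\le cd$, the union bound and Markov's inequality. With probability at least $0.95$, all $\phi_t$ with $t<T$ are at most $1/2$ and their sum is at most $CTa/d$. In that case

$$\Delta_T\ge\Delta_0\exp(-2CTa/d)>\varepsilon\Delta_0,$$

by (13) and the choice of $c$. Every answer has error at least $\Delta_T$, while $\Delta_0=q(0)-\min q$. Conditioning on $\mathcal G$ increases the exceptional probability to at most $0.05/0.99$. □

Take $h=q$ and average over the seed of a randomized process. This proves the randomized lower bound in Theorem 1.

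### 2.5 Deterministic processes

The remaining bound follows from a variant of the resisting oracle of [15]. Let $1\le T\le d/3$ and $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For orthonormal $e_1,\dots,e_k$, put $\xi_i=\langle e_i,x\rangle$ for $i\le k$, put $\xi_{k+1}=0$, and define

$$q_k(x)=\tfrac12\sum_{i=1}^k(\xi_i-\varrho\xi_{i+1})^2-\xi_1+\tfrac12\Big|x-\sum_{i=1}^k\xi_ie_i\Big|^2 .$$

The spectrum of its Hessian lies in $[(1-\varrho)^2,(1+\varrho)^2]$, so $(1+\varrho)^{-2}q_k\in\mathcal Q$. We ignore this fixed factor.

Fix $e_1$. At step $t$, let $y_t$ minimize $q_t$ on $F_t$. Then choose $e_{t+1}$ orthogonal to $V_t$, to $e_1,\dots,e_t$ and to $y_1,\dots,y_t$. After step $T$, complete the system to $e_1,\dots,e_{2T}$ with vectors orthogonal to all answers. The bound on $T$ permits these choices.

For $f=q_{2T}$ we have

$$f(y_t)=q_t(y_t),\qquad\nabla f(y_t)=\nabla q_t(y_t)-\varrho\langle e_t,y_t\rangle e_{t+1}\perp V_t .$$

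These data are available at step $t$, and they are the correct answers for $f$.

In the variables $\eta_i=\xi_i-\varrho\xi_{i+1}$ we have $\xi_1=\sum_i\varrho^{i-1}\eta_i$. Every answer has $\eta_i=0$ for $i>T$. Its relative error is therefore at least

$$\sum_{i=T+1}^{2T}\varrho^{2i}\Big/\sum_{i=1}^{2T}\varrho^{2i}\ \ge\ \varrho^{2T}/2 .$$

This exceeds $\varepsilon$ if $T\le c\sqrt\kappa\log(1/\varepsilon)$. Theorem 1 is proved. □

## 3 Extensions

### 3.1 Non-quadratic functions

Without finite termination, the cost continues to grow with the accuracy.

**Theorem 2** *Under (2),*

$$c\min\Big\{\sqrt{\kappa_*},\frac d{\log n}\Big\}\log\frac1\varepsilon\ \le\ N^{\rm ran}(\mathcal F)\ \le\ C\min\Big\{(\sqrt{\kappa_*}+\log\kappa)\log\frac1\varepsilon,\ d\log\frac\kappa\varepsilon\Big\}.$$

*In particular, $N^{\rm ran}(\mathcal F)\asymp\sqrt{\kappa_*}\log(1/\varepsilon)$ when $\log\kappa\le\sqrt{\kappa_*}\le d/\log n$.*

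For the lower bound we nest independent copies of (4) at decreasing scales. Let $\psi$ be the function with $\psi''(s)=(1-|s|)_+$ that vanishes for $s\le-1$. Then $0\le\psi'\le1$, and $\psi(s)=s$ for $s\ge1$.

**Lemma 6** *Let $\kappa_0\ge4$ and $R=2\kappa_0$. The objective*

$$h(x)=q(x)+R^2\,\psi\Big(\frac{|x|^2-3R^2-q(x)}{R^2}\Big)$$

*is admissible and equals $|x|^2-3R^2$ for $|x|\ge4R$.*

*Suppose $A\succeq I/\kappa_0$, let $x^*$ minimize $q$, and put $D=\{q-\min q\le1/(2\kappa_0)\}$. Then $D$ lies in $\{|x|<R\}$ and consists of $(1/\kappa_0)$-solutions for $q$. There is a $C^2$ function $\tilde h$ such that:*

*i) $\tilde h=h$ outside $D$;*

*ii) $\tilde h(x)=\min q+|x-x^*|^2-1/(6\kappa_0)$ for $|x-x^*|\le1/(5\kappa_0)$;*

*iii) $I/(13\kappa_0)\preceq\nabla^2\tilde h\preceq83I$ everywhere.*

**Proof** The quantity $|x|^2-q(x)$ lies between $\frac12|x|^2-|x|$ and $|x|^2+|x|$. So $h=q$ for $|x|\le R$, and $h=|x|^2-3R^2$ for $|x|\ge4R$. With $v=2x-\nabla q(x)$,

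$$\nabla^2h=2\psi'I+(1-\psi')A+\psi''vv^{\mathrm T}/R^2 .$$

Where $\psi''\ne0$ we have $|v|\le9R$. Hence $A\preceq\nabla^2h\preceq83I$, and admissibility follows. Since $q(0)-\min q\ge1/2$, the set $D$ consists of $(1/\kappa_0)$-solutions and lies in $\{q<0\}\subset\{|x|<R\}$.

Put $\gamma=1/(12\kappa_0)$, $B=A^{-1}$ and

$$k(g)=\tfrac14|g|^2+2\gamma+\gamma\,\psi\Big(\frac{\frac12\langle g,Bg\rangle-\frac14|g|^2-2\gamma}{\gamma}\Big).$$

This equals $\frac12\langle g,Bg\rangle$ when $\langle g,Bg\rangle\ge12\gamma$. It equals $\frac14|g|^2+2\gamma$ when $\langle g,Bg\rangle\le2\gamma$. In between, $|(B-I/2)g|^2\le12\kappa_0\gamma$. As above, we get $I/2\preceq\nabla^2k\preceq13\kappa_0I$.

The conjugate $k^*$ is therefore $C^2$, with Hessian between $I/(13\kappa_0)$ and $2I$. It equals $\frac12\langle x,Ax\rangle$ when $\langle x,Ax\rangle\ge1/\kappa_0$, and $|x|^2-2\gamma$ when $|x|\le1/(5\kappa_0)$. Define $\tilde h=\min q+k^*(\cdot-x^*)$ on $\{q<0\}$ and $\tilde h=h$ outside $D$. The two definitions agree on their overlap. □

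**Proof of Theorem 2** *Lower bound.* We may assume $\kappa\le n^3$, since replacing a larger $\kappa$ by $n^3$ does not change the claimed bound. Put $\kappa_0=\kappa/1079$ and $\lambda=1/(50\kappa_0^2)$.

Draw $J$ independent quadratics from Proposition 1, applied with condition number $\kappa_0$ and accuracy $1/\kappa_0$, each conditioned on $\mathcal G$. Let $h_j,\tilde h_j,x_j^*$ be given by Lemma 6. Define $u_1(x)=x$, $u_{j+1}(x)=(u_j(x)-x_j^*)/\lambda$, and

$$f_j(x)=|x|^2+\sum_{i=1}^j\lambda^{2(i-1)}\big(\tilde h_i(u_i(x))-|u_i(x)|^2+3R^2\big),\qquad f=f_J .$$

The $j$-th summand vanishes outside $B_j=\{|u_j|\le4R\}$. Let $D_j$ be the preimage under $u_j$ of the $j$-th set $D$. Since $4R\lambda<1/(5\kappa_0)$, we have $B_1\supset D_1\supset B_2\supset D_2\supset\cdots$.

By induction and ii), $f_j=\lambda^{2(j-1)}\tilde h_j\circ u_j+\text{const}$ near $B_j$. The constant depends only on the first $j-1$ quadratics. By iii), $f/83\in\mathcal F$.

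The function $f$ is constant on $\partial D_J$. By convexity, its error outside $D_J$ is at least $\lambda^{2(J-1)}/(2\kappa_0)$. Also $f(0)-\min f\le CR^2$. Thus every $\varepsilon$-solution lies in $D_J$ if we take

$$J=\lfloor\log(1/\varepsilon)/(C\log\kappa)\rfloor .$$

If this number is zero, Theorem 1 already gives the assertion. Assume $J\ge1$.

Fix the seed, and compute the answers level by level, starting at $j=1$. A variety $F$ submitted at level $j$ is treated as follows.

- If $F$ misses $B_j$, the answer is that for $f_{j-1}$.
- Otherwise let $y$ minimize $h_j\circ u_j$ on $F$. It lies in $B_j$, which is a sublevel set of this function. If $y\notin D_j$, then $f=\lambda^{2(j-1)}h_j\circ u_j+\text{const}$ near $y$, and we have the true answer.
- If $y\in D_j$, level $j$ is passed, and the same $F$ is submitted at level $j+1$.

Until level $J$ is passed, no answer lies in $D_J$.

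Let $n_j$ be the number of submissions needed to pass level $j$, with $n_j=\infty$ if it is never passed. Given the first $j-1$ quadratics, these submissions form a deterministic process for $h_j$. Proposition 1 gives $\Pr(n_j\le T_1)\le0.1$, where

$$T_1=\lfloor c\min\{d,\sqrt{\kappa_*}\log\kappa\}\rfloor\ge1 .$$

By Markov's inequality, with probability at least $0.8$ we have $n_j>T_1$ for at least half of the levels. Passing level $J$ then takes $1+\sum_j(n_j-1)>JT_1/2$ searches. Averaging over the seed proves the lower bound.

*Upper bounds.* We apply standard methods (see [4]) to the function (3). Its minimizer lies in the ball of radius $\kappa|\nabla\varphi(0)|$ about $0$. On that ball $\varphi-\min\varphi\le4\kappa^2(\varphi(0)-\min\varphi)$. So the centre of gravity method needs $Cd\log(\kappa/\varepsilon)$ searches, with no randomization.

For the other bound, let the current point $x$ have error $\Delta>0$. Draw a new $V$, and let $z_0$ be the projection of $x$ on $V^\perp$. In the notation of Lemma 1, convexity gives $z_0-z^*\in2K$.

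In case i), use Nesterov's method, whose error after $k$ steps is at most $C|z_0-z^*|^2/k^2$. It reaches error $\Delta/2$ in $C\sqrt{\kappa_*}$ steps.

In case ii), use normalized gradient steps of length $\eta\in[u/2,u]$. While $z-z^*\notin K$, convexity gives $\langle\nabla\varphi(z),z-z^*\rangle\ge u|\nabla\varphi(z)|$. Each step then decreases $|z-z^*|^2$ by at least $u^2/2$, so $C$ steps suffice. Since $|\nabla f(x)|^2\le2\Delta\le\kappa|\nabla f(x)|^2$, a known list of $C\log\kappa$ dyadic lengths contains a suitable $\eta$.

Run all these candidates and keep the best point, including $x$. This stage uses $C(\sqrt{\kappa_*}+\log\kappa)$ searches and multiplies the expected error by at most $0.55$. Repeat it $C\log(1/\varepsilon)$ times and apply Markov's inequality. □

### 3.2 Deterministic search at high accuracy

For deterministic processes and large $\kappa$, the logarithmic loss can be removed.

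**Theorem 3** *If $d\ge5$, $\kappa\ge C_0d^3$ and $0<\varepsilon\le1/\kappa$, then $N^{\rm det}(\mathcal F)\asymp d\log(1/\varepsilon)$.*

The classical construction for $p=0$ reuses fixed coordinate axes. Here each new direction must be orthogonal to $V_t$, so fixed axes are not available. We replace them by a discrepancy argument, using the linear algebra method of [2] and a potential as in [13]. The final smoothing follows the idea of [10].

**Lemma 7** *Let $\ell\ge1$ be an integer, and let finitely many unit vectors $v$ carry weights $\mu_v>0$ of sum at most $\ell$. Put $\Theta(x)=\sum_v\mu_v\langle x,v\rangle^2$. Every subspace of dimension at least $2\ell$ contains a unit vector $e$ with $\Theta(e)\le1$ and $\mu_v\langle e,v\rangle^2\le1/\ell$ for all $v$.*

**Proof** The trace of $\Theta$ is at most $\ell$. So $\Theta(x)\le|x|^2$ on some $\ell$-dimensional subspace $U$ of the given one. Consider the polyhedron $\{x\in U:\mu_v\langle x,v\rangle^2\le1/\ell\text{ for all }v\}$. If it is bounded, a vertex $x$ has at least $\ell$ active constraints, whence $|x|^2\ge\Theta(x)\ge1$. Bounded or not, it therefore contains a unit vector. □

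**Proof of Theorem 3** The upper bound is the centre of gravity bound above. For the lower bound put $\ell=\lfloor d/5\rfloor$ and $\tau=10^{-5}\ell^{-3}$. Divide the steps into phases $j=0,\dots,J-1$ of length $\ell$. Phase $j$ has a scale $R_j=100^{-j}$ and a centre $z_j$, with $z_0=0$.

*Construction.* At step $t$, the $i$-th of phase $j$, we choose a unit vector $e_t$ as described below and set

$$g_t(x)=\tfrac12|x-z_j|^2+10R_j^2+R_j\max\Big\{26\sqrt\ell\,\langle e_t,x-z_j\rangle-\frac{iR_j}\ell,\ \ 13\big(|x-z_j|-3R_j\big)\Big\}.$$

Let $(w_t,y_t)$ minimize

$$\max_{s\le t}g_s(w)+|w-y|^2/(2\tau)\qquad\text{over }w\in\mathbb R^n,\ y\in F_t.\tag{14}$$

We answer with $y_t$, the minimum value, and the gradient $(y_t-w_t)/\tau$. At the end of the phase, let $\sigma_j$ be the sum of its vectors $e_t$, and put $z_{j+1}=z_j-R_j\sigma_j/\sqrt\ell$.

To choose $e_t$, associate two unit vectors with each step $s$ of an earlier phase $j-k$. They are $e_s$ and the direction of $w_s-z_j$ (arbitrary if this is zero). Give both the weight $2^{-k-1}$. The total weight is at most $\ell$.

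Let $\sigma$ be the sum of the vectors already chosen in the current phase. We require $e_t$ to be orthogonal to:

- $V_t$ and $x_t-z_j$;
- $e_s$ and $w_s-z_j$, for the earlier steps $s$ of this phase;
- $\nabla\Theta(\sigma)$, and every weighted vector $v$ with $\mu_v\langle\sigma,v\rangle^2\ge1$.

Within the remaining subspace we apply Lemma 7. Each step increases $\Theta(\sigma)$ by at most one, so at most $\ell$ vectors $v$ occur in the last item. There are thus at most $p+3\ell$ conditions, which leave dimension at least $2\ell$.

A quantity $\sqrt{\mu_v}\,|\langle\sigma,v\rangle|$ changes by at most one per step and stays fixed once it reaches one. So a vector $v$ coming from phase $j-k$ satisfies

$$\sqrt\ell\,|\langle e_t,v\rangle|\le2^k,\qquad|\langle\sigma_j,v\rangle|\le2^{k+1}.\tag{15}$$

*Later centres are good points.* Let $s$ be in phase $j$, and $j'>j$. Then $|z_{j'}-z_j|\le1.1R_j$. By (15),

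$$\sqrt\ell\,\langle e_s,z_{j'}-z_j\rangle\le-R_j+R_j\sum_{k\ge1}2^{k+1}100^{-k}\le-R_j/2 .$$

Hence

$$g_s(z_{j'})\le-R_j^2.\tag{16}$$

*Later pieces do not change earlier answers.* Let $s$ be the $i$-th step of phase $j$, and $\delta=|w_s-z_j|$. We show that $g_t(w_s)\le g_s(w_s)$ for all $t>s$.

Suppose first that $\delta\le3R_j$. On the ball of radius $3R_j$ about $z_j$, a piece from phase $j_0\le j$ has subgradients of norm at most $31\sqrt\ell R_{j_0}$. If it is active at $w_s$ in (14), its value there is at least $g_s(w_s)\ge-29R_j^2$. For $j_0<j$, (16) then gives

$$-R_{j_0}^2+93\sqrt\ell R_{j_0}R_j\ge-29R_j^2 .$$

So every active piece has $R_{j_0}\le122\sqrt\ell R_j$. The vector $(y_s-w_s)/\tau$ is a convex combination of subgradients of active pieces. By the choice of $\tau$, it follows that $26\sqrt\ell\,|y_s-w_s|\le R_j/\ell$.

As $e_s\perp y_s-z_j$, the first entry of the maximum in $g_s(w_s)$ is at least $-(i+1)R_j/\ell$. For a later step $t$ of the same phase, the first entry in $g_t(w_s)$ is at most this number, and the second entries agree. If instead $\delta>3R_j$, the common second entry is positive and determines $g_t(w_s)$. This settles the steps of the same phase. In both cases we also obtain

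$$g_s(w_s)\ge\tfrac12\delta^2+2R_j(\delta+R_j).\tag{17}$$

Now let $t$ be in phase $j+k$ with $k\ge1$, and put $\delta'=|w_s-z_{j+k}|\le\delta+1.1R_j$. By (15) and (17),

$$g_t(w_s)\le\tfrac12\delta'^2+10R_{j+k}^2+26\cdot2^kR_{j+k}\,\delta'\le\tfrac12\delta^2+2R_j(\delta+R_j)\le g_s(w_s).$$

*Conclusion.* Put $G=\max_{t\le J\ell}g_t$ and $f(y)=\min_w\{G(w)+|w-y|^2/(2\tau)\}$. The added pieces can only increase the objective in (14), and they leave its value at $(w_t,y_t)$ unchanged. So all our answers are correct for $f$.

The function $f$ is $(1+\tau)^{-1}$-strongly convex with $\tau^{-1}$-Lipschitz gradient. Hence $\tau f\in\mathcal F$, and we rescale the answers accordingly.

By (16), $\min f<0$. By (17), every answer has value at least $2R_{J-1}^2$. Also $f(0)-\min f\le G(0)+29\le93\sqrt\ell$. Every relative error therefore exceeds $10^{-4J}/\sqrt d$.

Take $J=\lfloor\frac18\log_{10}(1/\varepsilon)\rfloor$, which is at least one for large $C_0$. Then $10^{-4J}\ge\sqrt\varepsilon\ge\varepsilon\sqrt d$. So $J\ell\ge cd\log(1/\varepsilon)$ searches do not suffice. □

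## 4 Applications

### 4.1 An optimal descent method for quadratics

The processes of [8] require each variety to pass through the current point. For $p\ge2$ and quadratic $f$, this restriction costs only a constant factor.

Draw once a uniformly distributed subspace $V$ of dimension $p-2$. Put $y_0=0$, let $y_1$ minimize $f$ on $V$, and for $t\ge1$ take

$$F_{t+1}=y_t+V+\operatorname{span}\{\nabla f(y_t),\ y_t-y_{t-1}\}.$$

The projections of the $y_t$ on $V^\perp$ are the conjugate gradient iterates for (3), now in dimension $d+2$. This is the deflated conjugate gradient method [16] with a random deflation space. By Lemma 1 it attains the randomized bound of Theorem 1.

Thus, under (2), two adaptive directions and $p-2$ fixed random ones are optimal in order. No rule that adapts all $p$ directions to the observed points, values and gradients has a better worst-case order.

### 4.2 Methods for linear systems

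Consider $Ax=b$, with $A$ symmetric positive definite of condition number at most $\kappa$. Suppose an algorithm accesses $A$ only through products $Ax$ and Galerkin corrections

$$x\ \longmapsto\ x+V(V^{\mathrm T}AV)^{-1}V^{\mathrm T}(b-Ax),$$

where $V$ is any matrix with at most $n/2$ independent columns. Each operation is one search, and submitting the final approximation costs one more.

For large $n$ and $\kappa$, and $\varepsilon\le1/4$, Theorem 1 shows that

$$c\min\{n,\sqrt\kappa\,\log(1/\varepsilon)\}$$

operations are necessary in the worst case to reduce the squared energy norm of the error by the factor $\varepsilon$ with probability $2/3$. Conjugate gradients attain this order with products alone. In particular, for $\kappa=n^2$, a constant reduction of the error requires a number of operations proportional to $n$, although each may solve a system of half the size.

These bounds concern the information listed in (Sp). They do not apply to methods that read the reduced matrices $V^{\mathrm T}AV$, or that are given the Newton direction as in Section 4.1 of [8]. For non-quadratic functions, we have not determined whether the logarithms in Theorem 2 are necessary.
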